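# The Worst-Case Outlier Tolerance of Global Fréchet Regression in Hadamard Spaces Is of Order $p^{-1/2}$ for Regular Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global Fréchet regression extends least squares to responses in a metric space, and Li, Sugasawa and Katayama (2025) robustified it by regularizing observation weights. We ask how many outlying responses any such method can tolerate. The target is the fit to the uncontaminated sample, whose objective is assumed to grow quadratically at the covariate values in use. The design has a large number $p$ of covariates and $n\ge p^2$ nearly orthogonal points, with balanced leverages and a fourth-moment bound. We construct a compact two-dimensional Hadamard space in which an outlier fraction of order $p^{-1/2}$ forces every estimator to err by a fifth of the diameter, even without noise. A smaller fraction of the same order is tolerated in every compact Hadamard space by a linearly convergent algorithm. In that range, for residuals bounded by $\sigma$ and outlier fractions $\epsilon\gtrsim p\log n/n$, the minimax error in the worst such space is of order $\sigma\epsilon\sqrt p$. In closed convex subsets of Hilbert spaces, the same algorithm tolerates a fraction that does not depend on $p$.

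**Key words**: breakdown point; minimax lower bound; nonpositive curvature; random objects; signed weights

## 1 Introduction

Regression with networks, covariance matrices, distributions or trees as responses is now common. The global Fréchet regression of Petersen and Müller (2019) treats all of these by minimizing a weighted sum of squared distances. Its weights are those of the least squares hat matrix, and it inherits the sensitivity of least squares to outliers. Li, Sugasawa and Katayama (2025) addressed this by attaching a penalized weight to each observation, following Gao and Fang (2016). They gave a condition for linear convergence of their algorithm and reported good performance with 10% and 20% of the responses contaminated.

Their analysis leaves open how much contamination can be tolerated in principle. For real responses and sub-Gaussian covariates, a noiseless regression function can be recovered exactly when a constant fraction of the responses is corrupted, and the constant does not depend on the number $p$ of covariates (Bhatia et al., 2015). One might expect the same in Hadamard spaces, that is, complete geodesic spaces of nonpositive curvature, where robust location estimation behaves well (Schötz, 2025). The closest regression results that we know of do not decide this. Im and Kurisu (2026) treat heavy tails in local regression with nonnegative weights, and their lower bounds come from an embedded real line. Kurnaz (2026) bounds the responses that receive positive weight in a single-index model.

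In this work, we show that the expectation is false. For regular designs and under quadratic growth of the objective, the outlier fraction that can be tolerated in all compact Hadamard spaces is of exact order $p^{-1/2}$. The lower bound applies to every estimator and uses noiseless data for which the model is correctly specified. We also find the order of the minimax error below the threshold, for fractions at least of order $p\log n/n$.

Our spaces are built from the orthant spaces that generalize phylogenetic tree space (Billera et al., 2001; Miller et al., 2015), and we use the stickiness of Fréchet means at branch points (Hotz et al., 2013). The new step is to match the geometry of the space to the signs of the regression weights. The algorithm is a metric version of the thresholding iterations of She and Owen (2011) and Bhatia et al. (2017). We analyze it through the quadruple inequality, as Schötz (2019) did for Fréchet means.

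Section 2 formulates the problem, examines weight regularization, and states the lower and upper bounds. Section 3 compares flat response spaces with an explicit curved example. Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Limits of Robust Global Fréchet Regression

### 2.1 *Global Fréchet regression under contamination*

Let $(\mathcal U,d)$ be a metric space. Responses are observed at fixed covariates $X_1,\dots,X_n\in\mathbb R^p$. As in the simulations of Li et al. (2025), predictions are evaluated at further points $X_j$, $j\in J=\{n+1,\dots,2n\}$. The index $i$ always runs over $\{1,\dots,n\}$.

Let $\mu_X$ and $\Sigma_X$ be the mean and the nonsingular covariance matrix, with divisor $n$, of $X_1,\dots,X_n$. The regression weights are
$$
g_{jl}=1+(X_j-\mu_X)^\top\Sigma_X^{-1}(X_l-\mu_X)=z_j^\top z_l,\qquad j,l\le 2n,
$$
where $z_j=\hat S^{-1/2}\xi_j$, $\xi_j=(1,X_j^\top)^\top$ and $\hat S=n^{-1}\sum_i\xi_i\xi_i^\top$. They satisfy
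$$
\frac1n\sum_i g_{il}=1,\qquad \frac1n\sum_i g_{ij}g_{il}=g_{jl}.\tag{1}
$$
For $y\in\mathcal U^n$, the global Fréchet fit at $X_l$ minimizes
$$
F_l(u;y)=\frac1n\sum_i g_{il}\,d^2(y_i,u).
$$

Fix $\kappa\in(0,1]$. Let $\mathcal Y(\sigma)$ be the set of samples $y$ that have fits $m_l=m_l(y)$ with
$$
F_l(u;y)-F_l(m_l;y)\ge\kappa\,d^2(u,m_l)\qquad(u\in\mathcal U,\ l\le2n)\tag{2}
$$
and $\max_i d(y_i,m_i)\le\sigma$. Inequality (2) is a sample version, global in $u$, of the curvature condition of Petersen and Müller (2019). It excludes cases where the uncontaminated problem is already ill-posed. When $\sigma=0$, every response equals its own fitted value, so the model holds without error.

We observe $Y\in\mathcal U^n$, which differs from some $y\in\mathcal Y(\sigma)$ in at most $\epsilon n$ entries. The minimax error is
$$
\mathcal R(\mathcal U;\epsilon,\sigma)=\inf_{\hat m}\sup_{y,Y}\ \mathrm{err}\{\hat m(Y),m(y)\},\qquad
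\mathrm{err}(u,v)=\Big\{\frac1n\sum_{j\in J}d^2(u_j,v_j)\Big\}^{1/2}.
$$
The estimator may depend on $\mathcal U$, $\epsilon$, $\sigma$, $\kappa$ and all the covariates. The equality $\mathcal R(\mathcal U;\epsilon,0)=0$ corresponds to the exact fit property of classical robust regression (Rousseeuw and Leroy, 1987).

### 2.2 *On weight regularization*

At $X_l$, the estimator of Li et al. (2025) minimizes
$$
\sum_i\big\{W_i\,g_{il}\,d^2(Y_i,u)+\lambda|1-W_i|+\gamma(1-W_i)^2\big\}\tag{3}
$$
over $u\in\mathcal U$ and $W_i\in[0,1]$. Their algorithm alternates between the weights and $u$. An observation with $g_{il}<0$ is never downweighted, which has the following consequence.

**Proposition 1.** *Let $\mathcal U=[-D,D]$ and suppose that $g_{1l}<0$. Let $Y_1=D$ and $Y_i=0$ for $i>1$. For all $\lambda,\gamma>0$, every minimizer of (3) and every iterate of the alternating algorithm satisfies $|u|\ge D\min(1,|g_{1l}|/n)$. The standard fit satisfies this with equality.*

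Thus a single outlier can cause an error proportional to its size, whatever tuning parameters are selected. We next ask how much a different estimator could gain.

### 2.3 *A lower bound for all estimators*

We use the following regularity conditions, with constants $K\ge1$ and $\eta>0$.

- **(D1)** $p/2\le g_{ll}\le2p$ for all $l\le2n$.
- **(D2)** $n^{-1}\sum_i(z_i^\top Bz_i-\operatorname{tr}B)^2\le K\|B\|_F^2$ for all symmetric $B$, and $n^{-1}\sum_{j\in J}z_jz_j^\top\preceq KI$.
- **(D3)** $|g_{jl}|\le\eta p$ for all $j\ne l$.

Condition (D1) excludes leverage points, (D2) is a fourth-moment bound, and (D3) says that distinct standardized points are nearly orthogonal. Appendix E verifies them, with probability tending to one, for covariates with independent sub-Gaussian coordinates and $p^2\log p\le n\le e^{c_1p}$. This includes Gaussian covariates and uniform covariates on $[0,1]^p$.

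Taking $B=z_lz_l^\top$ in (D2) and using (1) gives
$$
\frac1n\sum_i g_{il}^4\le(K+1)g_{ll}^2\le8Kp^2.\tag{4}
$$
By Hölder's inequality, $n^{-1}\sum_i|g_{il}|\ge\{p/(2K+2)\}^{1/2}$. The weights average to one, so for large $p$ their positive and negative parts are both large and almost cancel. Our main result shows that curvature can destroy this cancellation.

**Proposition 2.** *Let $\kappa\in(0,1)$, $K\ge1$ and $\eta=(1-\kappa)^2/1280$. There are constants $C$ and $p_0$, depending only on $K$ and $\kappa$, such that the following hold for every design satisfying (D1)–(D3) with $p\ge p_0$ and $n\ge p^2$.*

*(a) For every $D>0$ there is a compact two-dimensional Hadamard space $\mathcal U$ of diameter $D$, depending only on $n$ and $D$, such that*
$$
\mathcal R(\mathcal U;\epsilon,0)\ge D/5\qquad\text{for all }\epsilon\ge C/\sqrt p.
$$

*(b) If $\sigma>0$ and $Cp\log n/n\le\epsilon\le C/\sqrt p$, there is a compact two-dimensional Hadamard space $\mathcal U$ such that*
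$$
\mathcal R(\mathcal U;\epsilon,\sigma)\ge\frac{\sigma\epsilon\sqrt p}{2C}.
$$

In (a), the best estimator is within a factor of five of one that ignores the data. The proof chooses the positions of the outliers independently at random. Only their values are adapted to the covariates.

The building block is the following space. Let $\Gamma$ be a finite triangle-free graph, and write $j\sim k$ for adjacency. Take an axis $\{\alpha e_j:0\le\alpha\le\ell_j\}$ for each vertex $j$, with all axes sharing their origin. For each edge $j\sim k$, fill in the flat rectangle $\{\alpha e_j+\beta e_k\}$. We denote the result, with its shortest-path metric, by $\mathcal K(\Gamma)$.

With unit axes, the distance between distinct tips $e_i$ and $e_l$ is $\sqrt2$ if $i\sim l$ and $2$ otherwise. We place the outliers at the tips and favor the edge $i\sim l$ when $g_{il}$ is positive. Positive weights then tend to meet short distances and negative weights long ones, so both lower $F_l$ at $e_l$. The total effect has order $\epsilon\sqrt p$. Once it exceeds a constant, each outlier becomes its own fitted value, and the contaminated sample is itself a noiseless sample from another model.

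### 2.4 *A matching algorithm and its convergence*

Algorithm 1 replaces suspicious responses by their fitted values. It leaves the weights unchanged, so each step is an ordinary global Fréchet regression.

---

**Algorithm 1.** Global Fréchet regression with iterative replacement

1. Choose any $u^{(0)}_1,\dots,u^{(0)}_n\in\mathcal U$, for example the standard fit, and set $s=0$.
2. Let $S$ index the $\lfloor\epsilon n\rfloor$ largest values of $d(Y_i,u_i^{(s)})$.
3. Set $\widetilde Y_i=u_i^{(s)}$ for $i\in S$, and $\widetilde Y_i=Y_i$ otherwise.
4. For each $l\le2n$, choose $u_l^{(s+1)}\in\operatorname{argmin}_uF_l(u;\widetilde Y)$.
5. Increase $s$ by one and return to step 2.

---

Write $D_0=\max_i d(u_i^{(0)},m_i)$.

**Proposition 3.** *Let $\mathcal U$ be a compact Hadamard space and assume (D1) and (D2). Suppose that*
$$
\rho=\frac4\kappa\Big(2\epsilon\sqrt{p+1}+\sqrt{2K\epsilon}\Big)<1.
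$$
*If $Y$ differs from $y\in\mathcal Y(\sigma)$ in at most $\epsilon n$ entries, then*
$$
\mathrm{err}\{u^{(s+1)},m(y)\}\le\frac{12\sqrt K}{\kappa}\,\epsilon\sqrt p\,\Big(\rho^sD_0+\frac{\sigma}{1-\rho}\Big).
$$

For $\sigma=0$, the predictions converge linearly to the uncontaminated fit. The contraction factor of Li et al. (2025) grows with the bound on the distances, whereas $\rho$ depends neither on the diameter nor on the size of the outliers.

We have $\rho\le1/2$ when $\epsilon\le c/\sqrt p$ with $c=\kappa^2/(512K)$. Under the assumptions of Proposition 2, the supremum over compact Hadamard spaces therefore satisfies
$$
\sup_{\mathcal U}\mathcal R(\mathcal U;\epsilon,\sigma)\ 
\begin{cases}
\asymp\sigma\epsilon\sqrt p, & Cp\log n/n\le\epsilon\le c/\sqrt p,\\[2pt]
=\infty, & \epsilon\ge C/\sqrt p,
\end{cases}
$$
for every $\sigma\ge0$, with implied constants depending only on $K$ and $\kappa$.

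## 3 Illustrative Models

### 3.1 *Matrix, network and distribution responses*

Covariance matrices and graph Laplacians with the Frobenius metric form closed convex subsets of Hilbert spaces. Through their quantile functions, so do univariate distributions with the $L_2$-Wasserstein distance. These are the settings studied by Li et al. (2025). Here (2) holds automatically with $\kappa=1$, and the dependence on $p$ disappears.

**Proposition 4.** *Let $\mathcal U$ be a closed convex subset of a Hilbert space. Assume (D1), (D2) and $\epsilon\le1/(50K)$. If $Y$ differs from $y\in\mathcal Y(\sigma)$ in at most $\epsilon n$ entries, then Algorithm 1 satisfies*
$$
\mathrm{err}\{u^{(s+1)},m(y)\}\le4(K\epsilon)^{3/4}\,(2^{-s}D_0+2\sigma).
$$

This covers every design in Proposition 2, so the obstruction there comes from the response space.

### 3.2 *Orthant space responses with a two-level design*

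The constants in Proposition 2 are large. A structured design gives a small constant and allows the Euclidean value $\kappa=1$.

Let $p\ge256$ be a power of four. The Kerdock code consists of $n=p^2$ vectors in $\{\pm1\}^p$, divided into $p/2$ blocks. Each block consists of the rows of a Hadamard matrix and their negatives. Vectors from different blocks have inner product $\pm\sqrt p$, and the code is an orthogonal array of strength five (Calderbank et al., 1997; Hedayat et al., 1999). We use these vectors as covariates and evaluate at the same points, so that $X_{n+i}=X_i$.

**Proposition 5.** *For this design and $\kappa=1$, there is a bipartite graph $\Gamma$ such that $\mathcal K(\Gamma)$ with unit axes satisfies $\mathcal R(\mathcal K(\Gamma);\epsilon,0)>0$ for all $\epsilon\ge6/\sqrt p$.*

Rescaling the metric makes this error arbitrarily large. The moments of the design up to order four are those of independent signs, so (D1) and (D2) hold with $K=2$. By Proposition 3, the threshold for exact recovery in all compact Hadamard spaces lies between $\{1/8-o(1)\}/\sqrt p$ and $6/\sqrt p$. For $p=4096$ it is below 10%.

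## 4 Concluding Remarks

Weight regularization can be defeated by one outlier. For regular designs and under quadratic growth, the tolerable fraction can be raised to a constant in closed convex subsets of Hilbert spaces and to order $p^{-1/2}$ in all compact Hadamard spaces. No estimator improves the latter order.

The results have several limitations. The lower bound concerns specially constructed spaces, and we do not know the threshold for the full phylogenetic tree space or for positive definite matrices with the affine-invariant metric. Condition (2) is imposed at the $2n$ covariate values in use, and imposing it on all of $\mathbb R^p$ might change the answer. Finally, Algorithm 1 needs an upper bound on the outlier fraction and a solver for the ordinary Fréchet fit.

# Appendix

## A Proof of Proposition 1

For any $u$, minimizing (3) over the weights gives $W_i=1$ whenever $g_{il}\le0$. Hence $Q=\sum_iW_ig_{il}\le n$. Given these weights, (3) equals $Qu^2+2|g_{1l}|Du$ plus a constant. Its minimizer on $[-D,D]$ is $-D$ if $Q\le0$, and $-D\min(1,|g_{1l}|/Q)$ otherwise. The standard fit has $Q=n$. ∎

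## B Proof of Proposition 2

Put $\delta=1-\kappa$.

### B.1 *The space*

Give each edge of a triangle-free graph $\Gamma$ length $\pi/2$. Every cycle then has length at least $2\pi$, so the Euclidean cone over $\Gamma$ is a Hadamard space (Bridson and Haefliger, 1999, Theorem II.3.14). Distances in the cone are given by the law of cosines, where the angle is the distance in $\Gamma$ truncated at $\pi$. Truncating each coordinate at $\ell_j$ is a 1-Lipschitz retraction of the cone onto $\mathcal K(\Gamma)$. Since geodesics are unique, $\mathcal K(\Gamma)$ is convex, and hence a compact Hadamard space.

Let $u=\alpha e_j+\beta e_k$ with $j\sim k$, and put $t=(\alpha^2+\beta^2)^{1/2}$. On the axis of an isolated vertex $j$, take $\beta=0$ and omit all terms involving $k$. Note that
$$
0\le t-\beta\le\alpha,\qquad0\le t-\alpha\le\beta.
$$
If $\phi$ is the angle between $u$ and the axis $i$, then $t\cos\phi$ equals

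- $\alpha$ if $i=j$, and $\beta$ if $i=k$;
- $-\beta$ if $i\sim j$ and $i\ne k$;
- $-\alpha$ if $i\sim k$ and $i\ne j$;
- $-t$ otherwise.

Fix $l$, and let $A'$ be the set of vertices of $\Gamma$ in $\{1,\dots,n\}$, whose axes have length $R$. Put $h_i=g_{il}/n$ for $i\le n$, $h_j=0$ for $j\in J$, and $N_j=\sum_{i\sim j}h_i$. The law of cosines gives
$$
\sum_{i\in A'}h_i\,d^2(Re_i,u)=(R+t)^2\sum_{i\in A'}h_i-2RH(u),\tag{5}
$$
where
$$
H(u)=N_j(t-\beta)+N_k(t-\alpha)+2\alpha h_j+2\beta h_k.
$$

For $R\ge1$ we define $\mathcal U_R$ as follows. For every triangle-free graph $\Gamma$ on a nonempty subset of $\{1,\dots,2n\}$, take $\mathcal K(\Gamma)$ with $\ell_i=R$ for $i\le n$ and $\ell_j=1$ for $j\in J$. Join its origin to a common point $o$ by a segment of length one, called its stem. A stem together with its complex is a branch. Gluing at points preserves nonpositive curvature (Bridson and Haefliger, 1999, Theorem II.11.1), so $\mathcal U_R$ is a compact two-dimensional Hadamard space. The diameter of $\mathcal U_1$ is $2+2\sqrt2<5$.

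### B.2 *Two samples*

The constant sample $y^0=(o,\dots,o)$ has $F_l(u;y^0)=d^2(o,u)$. It lies in $\mathcal Y(0)$, and all its fits equal $o$.

For the second sample, let $A_1,A_2,A_3$ be disjoint nonempty subsets of $\{1,\dots,n\}$ with union $A$. Let $\Gamma_1,\Gamma_2,\Gamma_3$ be triangle-free graphs on $A_1\cup J$, $A_2$ and $A_3$. From now on, $e_j$ and $N_j$ refer to these three branches. Define
$$
y_i^1=Re_i\quad(i\in A),\qquad y_i^1=o\quad(i\notin A).
$$
Put $P_a=\sum_{i\in A_a}h_i$ and $P=P_1+P_2+P_3$. Like $h_i$ and $N_j$, these depend on $l$.

**Lemma 1.** *Let $V\subset A\cup J$ be a set of vertices with unit axes. Suppose that for every $l\le2n$:*

*(i) $0\le P_a\le P/2$ for $a=1,2,3$, and $RP\le\delta/8$;*

*(ii) $R|h_i|\le\delta/8$ for all $i\in A$;*

*(iii) $RN_j\ge10/\delta$ if $j=l\in V$, and $R|N_j|\le\delta/8$ for every other $j\in A\cup J$.*

*Then $y^1$ satisfies (2) with $m_l=e_l$ for $l\in V$ and $m_l=o$ for $l\notin V$.*

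*Proof.* Put $L=1+R$, $r=d(o,u)$ and $G(u)=F_l(u;y^1)-F_l(o;y^1)$. Outside the three branches, $G=r^2+2LPr$. On the stem of $\Gamma_a$, $G=r^2+2L(P-2P_a)r$. In both cases $G\ge r^2$.

In $\mathcal K(\Gamma_a)$ we have $r=1+t$, and (1) and (5) give
$$
F_l(u;y^1)=(1-P)r^2+(P-P_a)(L+r)^2+P_a(R+t)^2-2RH(u).
$$
Subtracting $F_l(o;y^1)=PL^2$ yields
$$
G(u)=r^2+2L(P-2P_a)+2(LP-2P_a)t-2RH(u).\tag{6}
$$
By (i) and $L\le2R$, both $L(P-2P_a)$ and $LP-2P_a$ lie in $[0,\delta/4]$.

Call $u$ *exceptional* if $l\in V$ and $u$ lies on the axis $l$ or in a rectangle containing that axis. If $u\in\mathcal K(\Gamma_a)$ is not exceptional, then (ii) and (iii) give $2R|H(u)|\le3\delta t/2$. Since $t\le r^2/4$, every non-exceptional point of $\mathcal U_R$ satisfies
$$
G(u)\ge(1-\delta/2)r^2.\tag{7}
$$
This proves the claim for $l\notin V$.

Now let $l\in V$ and $\theta=RN_l\ge10/\delta$. By (6),
$$
G(e_l)\le4+\delta+\delta/2-2\theta\le6-20/\delta.
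$$
We also have $d(u,e_l)\le r+2$ and $4r\le\delta r^2/2+8/\delta$. For non-exceptional $u$, (7) therefore gives
$$
\kappa\,d^2(u,e_l)\le(1-\delta)r^2+4r+4\le(1-\delta/2)r^2+8/\delta+4\le G(u)-G(e_l).
$$

It remains to treat $u=\alpha e_l+\beta e_k$, for which $d^2(u,e_l)=(1-\alpha)^2+\beta^2$. Put $\psi=1-t+\beta$, so that $\psi\ge1-\alpha\ge0$. By (6),
$$
G(u)-G(e_l)=r^2-4+2\theta\psi+E,
$$
where
$$
E=2(LP-2P_a)(t-1)-2R\{N_k(t-\alpha)-2(1-\alpha)h_l+2\beta h_k\}.
$$
Since $|t-1|\le(1-\alpha)+\beta$, conditions (i)–(iii) give $|E|\le2(1-\alpha)+2\beta$. Direct expansion gives
$$
r^2-4=d^2(u,e_l)+2\beta-2(1-\alpha)-2\psi.
$$
Hence
$$
G(u)-G(e_l)\ge d^2(u,e_l)+2(\theta-1)\psi-4(1-\alpha)\ge d^2(u,e_l).\qquad∎
$$

### B.3 *Random choice of the graphs*

Set
$$
M=\frac{40}\delta,\qquad\tau=\sqrt{\frac{8K}\eta},\qquad C=16\tau M,\qquad q_*=\frac{C}{8\sqrt p},\qquad p_0=\Big(\frac{8C}\delta\Big)^2.
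$$
Then $M\eta=\delta/32$, $C\ge2240$ and $q_*\le\delta/64$. Take $q=q_*$ for part (a) and $q=\epsilon/8$ for part (b), and put $R=q_*/q\ge1$. In both cases
$$
qn\ge280\,p\log n.\tag{8}
$$
For (b) this follows from the lower bound on $\epsilon$. For (a) it follows from $n/\log n\ge p^2/(2\log p)\ge p^{3/2}$.

Assign each $i\le n$ independently to one of six classes $A_a^\pm$, $a=1,2,3$, with probability $q$ each, or to no class with probability $1-6q$. Put $A_a=A_a^+\cup A_a^-$. Let $\bar g_{ij}$ be $g_{ij}$ truncated to $[-\tau\sqrt p,\tau\sqrt p]$, and define
$$
\pi_{ij}=\frac12+\frac{\bar g_{ij}}{2\tau\sqrt p}.
$$
Join each pair $(i,j)\in A_1^+\times J$ independently with probability $\pi_{ij}$. For part (a) only, do the same for each pair in $A_a^+\times A_a^-$, $a=1,2,3$. The resulting graphs are bipartite. Take $V=A\cup J$ in part (a), where $R=1$, and $V=J$ in part (b).

Let $\chi_i$ be independent Bernoulli variables with means at most $q$. By (1) and (D1), $|h_i|\le2p/n$ and $\sum_ih_i^2\le2p/n$. Bernstein's inequality and (8) give
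$$
\Pr\Big\{\Big|\sum_ih_i(\chi_i-\mathbb E\chi_i)\Big|>\frac q4\Big\}\le2\exp\Big(-\frac{qn}{70p}\Big)\le2n^{-4}.
$$
For each $l$, apply this to the indicators of the six classes. Apply it also to the indicators of $i\sim j$, $i\neq j$, for each $j\in V$. Conditionally on the class of $j$, these are independent with means $q\pi_{ij}$. There are at most $16n^2$ applications, so all deviations are at most $q/4$ with probability at least $1-32/n^2$. Fix such an outcome.

Each class sum of the $h_i$ has mean $q$, so $P_a\in[3q/2,5q/2]$. In particular, the sets $A_a$ are nonempty, $P_a\le P/2$, and $RP\le15q_*/2\le\delta/8$. This is (i). Condition (ii) follows from $R|h_i|\le2Rp/n\le Rq=q_*$. Averaging $P$ over $l\le n$ and using (1) also gives
$$
|A|/n\le15q/2\le\epsilon.
$$

For (iii), first note that in part (b) a vertex $j\in A$ has neighbors only in $J$, so $N_j=0$. Now let $j\in V$. Since $|g_{ij}-\bar g_{ij}|\le|g_{ij}|^3/(\tau^2p)$, (1), (4) and Hölder's inequality give
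$$
\Big|\frac1n\sum_i\bar g_{ij}g_{il}-g_{jl}\Big|\le\frac{8Kp}{\tau^2}=\eta p.
$$
The conditional mean of $N_j$ is $q\sum_{i\ne j}\pi_{ij}h_i$. Including the term $i=j$, if there is one, changes it by at most $2qp/n\le q/4$. The constant part of $\pi_{ij}$ then contributes $q/2$. Since $Rq/(2\tau\sqrt p)=M/p$, we obtain
$$
\Big|RN_j-\frac{Mg_{jl}}p\Big|\le M\eta+R\Big(\frac q2+\frac q4+\frac q4\Big)\le\frac{3\delta}{64}.
$$
For $j\ne l$, (D3) gives $R|N_j|\le5\delta/64$. For $j=l$, (D1) gives $RN_l\ge20/\delta-3\delta/64\ge10/\delta$. Thus (iii) holds.

### B.4 *Conclusion*

The observation $Y=y^1$ is both an uncontaminated copy of $y^1$ and an admissible contamination of $y^0$. By Lemma 1, the two fits are at distance $2$ at every $j\in J$. By the triangle inequality, every estimator has error at least $1$ for one of the two samples.

In part (a), $m_i(y^1)=y_i^1$ for all $i$, so $y^1\in\mathcal Y(0)$. Rescaling $\mathcal U_1$ to diameter $D$ proves the claim.

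In part (b), the residuals of $y^1$ are at most $1+R\le2R$. Multiplying the metric by $\sigma/(2R)$ puts both samples in $\mathcal Y(\sigma)$ and gives an error of at least $\sigma/(2R)=\sigma\epsilon\sqrt p/(2C)$. ∎

## C Proofs of Propositions 3 and 4

Call $T\subset\{1,\dots,n\}$ *small* if $|T|\le2\epsilon n$, and put $M_T=n^{-1}\sum_{i\in T}z_iz_i^\top$. By (D2) and the Cauchy–Schwarz inequality, a small set satisfies
$$
\Big\|M_T-\frac{|T|}nI\Big\|_F=\sup_{B=B^\top,\ \|B\|_F=1}\frac1n\sum_{i\in T}(z_i^\top Bz_i-\operatorname{tr}B)\le\sqrt{2K\epsilon}.
$$
Hence
$$
\|M_T\|_F\le\Lambda:=2\epsilon\sqrt{p+1}+\sqrt{2K\epsilon},\qquad
\|M_T\|_{\rm op}\le\Lambda_0:=2\epsilon+\sqrt{2K\epsilon}.\tag{9}
$$

Write $\|v\|_n=n^{-1/2}\|v\|_2$ and $\Delta_l^{(s)}=d(u_l^{(s)},m_l)$. Define
$$
b_s=\max_{T\text{ small}}\|\Delta_T^{(s)}\|_n+\sigma\sqrt{2\epsilon}.
$$

*The replacement step.* Let $O$ be the set of contaminated indices. At iteration $s$, put $\zeta_i=d(\widetilde Y_i,y_i)$ and $v_i=\Delta_i^{(s)}+\sigma$, so that $d(u_i^{(s)},y_i)\le v_i$. Then $\zeta$ vanishes outside the small set $S\cup O$, and $\zeta_i\le v_i$ on $S$.

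Since $|O|\le|S|$, there is an injection $i\mapsto i'$ from $O\setminus S$ to $S\setminus O$. For $i\in O\setminus S$, the choice of $S$ gives
$$
d(Y_i,u_i^{(s)})\le d(y_{i'},u_{i'}^{(s)})\le v_{i'},
$$
so $\zeta_i\le v_i+v_{i'}$. Therefore
$$
\|\zeta\|_n\le2\|v_{S\cup O}\|_n\le2b_s.\tag{10}
$$

*Proof of Proposition 3.* Hadamard spaces satisfy the quadruple inequality (Sturm, 2003, Proposition 2.4):
$$
d^2(w,u)-d^2(w,u')-d^2(w',u)+d^2(w',u')\le2\,d(w,w')\,d(u,u').
$$
Add the inequality $F_l(m_l;\widetilde Y)-F_l(u_l^{(s+1)};\widetilde Y)\ge0$ to (2) at $u=u_l^{(s+1)}$, and apply the quadruple inequality to each term. This gives
$$
\Delta_l^{(s+1)}\le\frac2{\kappa n}\sum_i|g_{il}|\,\zeta_i.\tag{11}
$$
For small $T$ and $T'$, (9) gives $n^{-2}\sum_{i\in T,\,l\in T'}g_{il}^2=\operatorname{tr}(M_TM_{T'})\le\Lambda^2$. Thus (10), (11) and the Cauchy–Schwarz inequality yield $b_{s+1}\le\rho b_s+\sigma\sqrt{2\epsilon}$, with $\rho=4\Lambda/\kappa$. It follows that
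$$
b_s\le\sqrt{2\epsilon}\,\Big(\rho^sD_0+\frac\sigma{1-\rho}\Big).\tag{12}
$$
By (D1) and (D2), $n^{-1}\sum_{j\in J}g_{ij}^2\le2Kp$. Minkowski's inequality applied to (11) gives
$$
\mathrm{err}\{u^{(s+1)},m(y)\}\le\frac2\kappa\sqrt{2Kp}\ \frac1n\sum_i\zeta_i\le\frac2\kappa\sqrt{2Kp}\,\sqrt{2\epsilon}\,\|\zeta\|_n.
$$
The claim follows from (10) and (12). ∎

*Proof of Proposition 4.* The fit is now the projection of $n^{-1}\sum_ig_{il}y_i$ onto $\mathcal U$. Projection is nonexpansive, so (11) improves to
$$
\Delta_l^{(s+1)}\le\Big\|\frac1n\sum_ig_{il}(\widetilde Y_i-y_i)\Big\|.
$$
Let $T$ be small. By (9) and (D2), the matrix $(g_{il}/n)_{l\in T',\,i\in T}$ has operator norm at most $\Lambda_0$ if $T'$ is small, and at most $\sqrt{K\Lambda_0}$ if $T'=J$. The same bounds hold for its action on Hilbert-valued vectors.

For $\epsilon\le1/(50K)$ we have $\Lambda_0\le\min(1/4,\,2\sqrt{K\epsilon})$. By (10), inequality (12) then holds with $\rho=1/2$. The error is at most $2\sqrt{K\Lambda_0}\,b_s$, which gives the stated bound. ∎

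## D Proof of Proposition 5

Each block has mean zero and second moment matrix $I$, so $g_{il}=1+X_i^\top X_l$. Let $A^+$ and $A^-$ be disjoint unions of $3\sqrt p$ blocks each. Put $A=A^+\cup A^-$ and $\omega=|A|/n=12/\sqrt p$.

Join $i\in A^+$ to $j\in A^-$ when $X_i^\top X_j=\sqrt p$. The indicator of this edge is $(1+X_i^\top X_j/\sqrt p)/2$. Hence, in the notation of Appendix B.1, for $l\le n$ and $j\in A$,
$$
\sum_{i\in A}h_i=\omega,\qquad N_j=\frac\omega4\Big(1+\frac{X_j^\top X_l}{\sqrt p}\Big).
$$
For $j\ne l$ we have $N_j\le\omega/2$ and $h_j\le(1+\sqrt p)/p^2\le\omega/8$.

Let $o$ now be the origin of $\mathcal K(\Gamma)$. Put $y_i^1=e_i$ on $A$ and $y_i^1=o$ elsewhere. By (5),
$$
G(u):=F_l(u;y^1)-F_l(o;y^1)=t^2+2\{\omega t-H(u)\}.
$$
If $u=\alpha e_j+\beta e_k$ with $l\notin\{j,k\}$, then $H(u)\le\omega t$, so $G(u)\ge t^2$. This proves (2) with $\kappa=1$ and $m_l=o$ for $l\notin A$.

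For $l\in A$, put $\theta=N_l+2h_l-\omega$. Then $G(e_l)=1-2\theta$ and $\theta\ge3-9/\sqrt p>1+\sqrt2$. If $l\notin\{j,k\}$, then $t\le\sqrt2$ gives
$$
G(u)-G(e_l)\ge t^2+2\theta-1\ge(1+t)^2\ge d^2(u,e_l).
$$
If $u=\alpha e_l+\beta e_k$, then $N_l\ge\omega/2$ gives
$$
H(u)-\omega t-\theta\alpha=-N_l(\alpha+\beta-t)-(\omega-N_k)(t-\alpha)+2\beta h_k\le-\omega\beta/4\le0.
$$
Hence $G(u)-G(e_l)\ge d^2(u,e_l)+2(\theta-1)(1-\alpha)\ge d^2(u,e_l)$.

Thus $y^1$ and the constant sample both lie in $\mathcal Y(0)$, and their fits differ. The sample equal to $e_i$ on $A^+$ and to $o$ elsewhere differs from each of them in $6n/\sqrt p$ entries. ∎

## E Regularity Conditions for Random Designs

**Proposition 6.** *Let $X_1,\dots,X_{2n}$ be i.i.d., with independent coordinates of mean zero, variance one and sub-Gaussian norm at most $\nu$. Let $\eta\in(0,1/2]$. There are $K=K(\nu)$ and $c_1=c_1(\nu,\eta)>0$ such that (D1)–(D3) hold with probability tending to one as $p\to\infty$ with $p^2\log p\le n\le e^{c_1p}$. The same holds after any invertible affine transformation of the covariates.*

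*Proof.* An affine transformation changes the $z_j$ by a common orthogonal matrix, so it does not affect the conditions.

The vectors $\xi_j$ are sub-Gaussian with $\mathbb E\xi_j\xi_j^\top=I$. The second moment matrix of $n$ such vectors is within $O_P(\sqrt{p/n})$ of $I$ in operator norm (Vershynin, 2012, Theorem 5.39). So, with probability tending to one, $\hat S$ and its analogue over $J$ are within $\eta/8$ of $I$. This gives the second part of (D2), and $\|\hat S^{-1}-I\|_{\rm op}\le\eta/4$.

By Bernstein's inequality, for large $p$,
$$
|\xi_j^\top\xi_l-p\,1_{\{j=l\}}|\le\eta p/2\qquad\text{for all }j,l\le2n,
$$
except with probability $8n^2e^{-c_2\eta^2p}$, where $c_2=c_2(\nu)>0$. This tends to zero when $c_1$ is small. On these events $\|\xi_j\|^2\le2p$ and $|g_{jl}-p\,1_{\{j=l\}}|\le\eta p$, which gives (D1) and (D3).

Independence of the coordinates gives $\operatorname{Var}(\xi_i^\top B\xi_i)\le K_0\|B\|_F^2$ for some $K_0=K_0(\nu)\ge4$. Regard
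$$
U_i=(\xi_i\xi_i^\top-I)\,1\{\|\xi_i\|^2\le2p\}
$$
as a vector in the space of symmetric matrices. The operators $U_i\otimes U_i$ are independent and positive semidefinite. Their norms are at most $6p^2$, and their means have norm at most $K_0$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives
$$
\Pr\Big\{\Big\|\sum_iU_i\otimes U_i\Big\|_{\rm op}\ge6K_0n\Big\}\le(p+1)^2\,2^{-K_0n/p^2}\to0.
$$
Finally, put $B'=\hat S^{-1/2}B\hat S^{-1/2}$. The sample mean of $z_i^\top Bz_i=\xi_i^\top B'\xi_i$ is $\operatorname{tr}B$. On the events above,
$$
\frac1n\sum_i(z_i^\top Bz_i-\operatorname{tr}B)^2\le\frac1n\sum_i(\xi_i^\top B'\xi_i-\operatorname{tr}B')^2\le6K_0\|B'\|_F^2\le24K_0\|B\|_F^2.\qquad∎
$$
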